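# The Exact Rate of Data-to-Decisions in Network Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender in a network security game learns from the routes that attackers have taken, but her defense pushes them onto routes that she has rarely seen. We determine the statistical cost of this displacement for the reactive Markovian attacker of Wang, Perrault, Mate and Tambe, namely local SUQR without the future-risk term. If the attacker has risk aversion $\omega$ and the defender observes $N$ attacks over $r$ deployments, her optimal worst-case regret is

$$N^{-\min\{1/2,\;1-(1-e^{-\omega})^r\}},$$

up to factors polynomial in the network size and in $\log N$. The upper bound holds on every directed network and does not depend on the length of the attacker's walks. Learning an $\varepsilon$-optimal defense from historical data therefore takes about $\varepsilon^{-\max\{2,e^\omega\}}$ attacks, while a number of deployments depending only on $\omega$ restores $\varepsilon^{-2}$. We also find the exact exponent with which prediction error turns into regret, and use it to separate two-stage from game-focused learning.

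## KEYWORDS

Network security games; Adversary modeling; Minimax rates; Deployment complexity

## 1 INTRODUCTION

In a *network security game* (NSG), a defender places checkpoints on the edges of a graph and an attacker tries to walk to a target without being caught. In practice the attacker's behavior has to be learned. Wang et al. [16] proposed a pipeline that goes from observed attack paths to a defense. Their *local subjective utility quantal response* (local SUQR) attacker chooses one edge at a time, and he multiplies the weight of an edge with coverage $x$ by $e^{-\omega x}$. They found experimentally that training a model for the quality of the resulting defense (*game-focused* learning) can beat training it for predictive accuracy (*two-stage* learning).

That work leaves open how much data a good defense requires and what an accurate prediction guarantees. The obstacle is displacement. Take the values used in [16], $\omega=4$ and a budget of two checkpoints, and consider a route that is chosen with probability $0.07$ at each of two consecutive binary forks. A sample of 100 undefended attacks misses this route 61% of the time. Once the two alternative edges are covered, it carries 65% of all attacks.

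Our contributions are the following. First, we prove that displacement obeys a universal inequality: no coverage, on any network, can raise the probability of a set of routes from $a$ to more than $a^{e^{-\omega}}$. Second, we show that prediction error $\kappa$ causes regret of order $\kappa^{\min\{1/2,e^{-\omega}\}}$ up to logarithms, regardless of network size. Two-stage learning can suffer this regret under misspecification even when game-focused learning avoids it. Third, as our main result, we determine the optimal regret exponent for every $\omega$ and every number $r$ of deployments (Theorems 6.1 and 6.2). At $\omega=4$ it is about $0.018$ for historical data, and exactly 38 deployments are needed to reach $1/2$. On acyclic networks, the same exponent is attainable from seizure locations alone.

These results are statistical. As in [16], the nonconvex optimization over coverage is left to a solver.

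***Related Work.*** Sinha et al. [15] and Haghtalab et al. [5] bound defender utility in terms of prediction error in one-step security games. In [5], three nonadaptive strategies suffice for learning. Applied to an NSG, these results treat each path as a separate target, and there may be exponentially or infinitely many paths. Ford et al. [2] observe empirically that accuracy can be a poor guide to utility in NSGs, and Perrault et al. [14] introduce game-focused learning. Gutfraind et al. [4] and Mai et al. [10] optimize against known Markovian attackers. We know of no earlier minimax rate for learning against a reactive Markovian attacker.

The closest statistical results concern off-policy evaluation. Hu and Wager [6] and Mehrabi and Wager [12] obtain rates slower than $N^{-1/2}$ for evaluating one policy, under assumptions on mixing or on the tails of a density ratio. Our exponent for $r=1$ has the same form as in [12], but it is derived from the game, holds uniformly over all defenses, and needs no mixing. In general Markov decision processes, the number of deployments needed for efficient learning grows with the horizon [1, 7, 17]. Here it depends on $\omega$ alone, although the horizon is unbounded.

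We borrow several tools. Change of measure through Hölder's inequality is standard [11], and Lemma 8.1 is a discrete form of classical Hellinger-process estimates [8]. Using one exploration policy per state comes from reward-free learning [9], and cutting off poorly estimated transitions appears in [17]. Our hard network adapts the combination locks of reinforcement learning. Exponents that improve geometrically with the number of batches are familiar from batched bandits [13].

## 2 BACKGROUND

***Network Security Games.*** An *instance* consists of a directed graph $G=(V,E)$, targets $T\subset V$ with losses $\ell_t\in[0,1]$, a starting distribution $\pi$ on $S=V\setminus T$, and a budget $b$. The set $E(u)$ of edges leaving $u$ is nonempty exactly when $u\in S$. We write $n=|S|$ and $m=|E|\ge n$.

A *coverage* is a vector $x\in[0,1]^E$, and the feasible coverages form $\mathcal X=\{x:\sum_e x_e\le b\}$. Each time the attacker chooses edge $e$, he is caught independently with probability $x_e$. The defender loses $\ell_t$ if he reaches target $t$ uncaught, and nothing otherwise.

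***Statistical Distances.*** We use total variation distance $\mathrm{TV}$, Kullback–Leibler divergence $\mathrm{KL}$, and squared Hellinger distance

$$H^2(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2\le\tfrac12\mathrm{KL}(P\Vert Q).$$

The letter $C$ denotes absolute constants, and $c_\omega,C_\omega$ denote positive constants that depend only on $\omega$.

***Two Standard Facts.*** An absorption probability of a Markov chain is a ratio of two sums over forests, where each term is a product of one transition probability out of each transient state [3, Ch. 6, §3]. This gives the first fact.

**Fact 2.1.** *Consider two finite absorbing Markov chains with the same transient states, absorbing states and starting distribution. Suppose that corresponding transition probabilities out of each transient state $u$ are within a factor $K_u$ of each other. Then corresponding absorption probabilities are within a factor $\prod_uK_u^2$.*

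The second is the maximal form of the Chernoff bound, combined with $\mathrm{KL}\ge 2H^2$.

**Fact 2.2.** *Let $\hat a_j$ be the mean of the first $j$ terms of an i.i.d. Bernoulli$(a)$ sequence. Then $\Pr[\exists j\ge j_0:(\sqrt{\hat a_j}-\sqrt a)^2>z]\le 2e^{-j_0z}$.*

## 3 ADVERSARY MODEL

A *model* $p$ assigns a distribution $p_u$ on $E(u)$ to each $u\in S$. Under coverage $x$, an attacker at $u$ chooses $e\in E(u)$ with probability

$$q_e(x)=\frac{p_e\exp(-\omega x_e)}{Z_u(x)},\qquad Z_u(x)=\sum_{e'\in E(u)}p_{e'}\exp(-\omega x_{e'}).\tag{1}$$

The risk aversion $\omega>0$ is known, and we write

$$\gamma=e^{-\omega}.$$

When $p_{(u,v)}\propto\exp\Phi(v)$ for a node attractiveness $\Phi$, this is local SUQR with future-risk weight $\eta=0$, the setting of all the experiments in [16]. Our upper bounds allow arbitrary $p$.

A model is *proper* if its undefended walk reaches a target almost surely from every node. The true model is always assumed proper, but estimates need not be. We write $P_x^p$ for the law of an attack, including its capture outcome, and $\bar P_x^p$ for the law of the complete walk with capture switched off. The expected loss is $f(x,p)$. We omit the superscript for the true model.

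For a set $\mathcal A$ of finite walks, let $P_x(\mathcal A)$ be the probability that some initial segment of the attack belongs to $\mathcal A$ and is crossed without capture.

**Theorem 3.1.** *For every network, model, starting distribution, coverage $x\in[0,1]^E$ and set $\mathcal A$,*

$$P_x(\mathcal A)\le P_0(\mathcal A)^{\gamma}.$$

The reason is that a checkpoint which diverts attackers also catches some of them. Repeated diversion thins the traffic, and this limits how much of it can arrive on a rare route.

## 4 PROBLEM STATEMENT

The learner knows the instance but not $p$. She observes at most $N\ge2$ independent attacks, divided into $r$ *deployments*. At the start of a deployment she fixes a feasible coverage for each of its attacks, using only data from earlier deployments. She sees each attack up to its capture or its arrival at a target. Finally she outputs $\hat x\in\mathcal X$ and incurs the regret

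$$\mathrm{Reg}(\hat x)=f(\hat x,p)-\min_{x\in\mathcal X}f(x,p),$$

which is the performance measure used in [16]. Data collected under coverages chosen in advance correspond to $r=1$. Throughout,

$$\beta_r=1-(1-\gamma)^r,\qquad \rho_r=\min\{1/2,\beta_r\},\qquad L=8\ln(2mN).$$

For a model $p'$, let $x(p')$ minimize $f(\cdot,p')$ over $\mathcal X$, with any fixed rule for ties. Then

$$\mathrm{Reg}(x(p'))\le2\sup_{x\in\mathcal X}|f(x,p)-f(x,p')|.\tag{2}$$

## 5 LEARNING FROM HISTORICAL ATTACKS

***From Prediction to Decision.*** Define $\psi(\kappa)=e^{\omega/2}\kappa^{\rho_1}\ln(e/\kappa)$ for $0<\kappa\le1$, and $\psi(\kappa)=\psi(1)$ for $\kappa>1$. Note that $\rho_1=\min\{1/2,e^{-\omega}\}$.

**Theorem 5.1.** *Let $p$ be proper and let $p'$ be any model.*

*(a) If $H^2(P_0^p,P_0^{p'})\le\kappa$, then $\sup_{x\in[0,1]^E}|f(x,p)-f(x,p')|\le C\psi(\kappa)$. For random instances and models, the same holds with expectations in both the hypothesis and the conclusion.*

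*(b) If $x^0\in\mathcal X$ and $H^2(\bar P_{x^0}^p,\bar P_{x^0}^{p'})\le\kappa$, then $\sup_{x\in\mathcal X}|f(x,p)-f(x,p')|\le Ce^{\omega(2b+1)}\sqrt\kappa$.*

Neither bound depends on the size of the network. Part (b) gives a square-root law at a price exponential in the budget, while part (a) holds for all budgets.

Part (a) also applies to predictors trained across networks, such as graph convolutional networks with discretized weights. Suppose a finite class $\mathcal H$ of predictors contains the truth, and we see one undefended attack on each of $N$ i.i.d. instances. By Markov's inequality for the square root of the likelihood ratio, a predictor with mean squared Hellinger error $z$ matches or exceeds the likelihood of the truth with probability at most $(1-z)^N$. A union bound shows that maximum likelihood has expected error at most $(1+\ln|\mathcal H|)/N$. Its expected regret on a new instance is therefore at most $C\psi((1+\ln|\mathcal H|)/N)$.

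***Two-stage and Game-focused Learning.*** Now fix an instance and a finite class $\mathcal H$ of models that need not contain $p$. Following [16], the game-focused learner builds the empirical Markov chain $\hat p$ of the observed attacks and selects $p'\in\mathcal H$ to minimize $f(x(p'),\hat p)$. The two-stage learner, given unlimited data, selects $p'\in\mathcal H$ to minimize $\mathrm{KL}(P_0^p\Vert P_0^{p'})$. Both output $x(p')$.

**Theorem 5.2.** *(a) From $N$ undefended attacks, the game-focused learner has expected regret at most $\min_{p'\in\mathcal H}\mathrm{Reg}(x(p'))+C\psi(mL/N)$.*

*(b) If the two-stage learner attains divergence at most $\kappa$, its regret is at most $C\psi(\kappa)$. For arbitrarily small $\kappa$, there are an instance, a true model and a two-element class for which it attains divergence at most $\kappa$ and has regret at least $c_\omega\kappa^{\rho_1}/\ln^4(1/\kappa)$, although the other member of the class has zero regret.*

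The exponent in Theorem 5.1(a) is therefore optimal. Game-focused learning removes a misspecification penalty that can be very large: at $\omega=4$ it is of order $\kappa^{0.018}$.

## 6 LEARNING FROM REPEATED DEPLOYMENTS

To improve on the exponent $\rho_1$, the defender must steer attackers to the edge of the known part of the network and let them walk freely from there. Cycles make this delicate, because an attacker may return to the checkpoints that steered him. We handle this by ordering the nodes greedily and steering toward each node with checkpoints at earlier nodes only.

### 6.1 Estimation

Call $u\in S$ *clear* for a coverage $y$ if $y$ vanishes on $E(u)$. Within a deployment, record the moves out of $u$ in those attacks for which $u$ is clear. Let $n_u$ be their number and $\hat p_u$ their empirical distribution, taken uniform if $n_u=0$. Set

$$\sigma_u=\frac{|E(u)|\,L}{1+n_u},\qquad\lambda_u=\frac{64m^4}{\gamma}\,\sigma_u.\tag{3}$$

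The pair $(\hat p,\sigma)$ is *valid* if $H^2(p_u,\hat p_u)\le\sigma_u$ for all $u$.

### 6.2 Coverage Selection

Given $(\hat p,\sigma)$, call $e\in E(u)$ *trusted* if $\hat p_e\ge32m^2\sigma_u$. A visit to $u$ is *flagged* if the edge chosen there is untrusted, or if an independent coin with bias $\min(1,\lambda_u)$ lands heads.

For $D\subseteq S$ and $a\in S\setminus D$, let $R^{p'}(y,D,a)$ be the probability, under model $p'$ and coverage $y$, that $a$ is the first node visited outside $D$ and no earlier visit is flagged. This is an absorption probability, and it depends on $y$ only through the edges out of nodes of $D$.

**Algorithm 1: Coverage Selection**

1. **Input:** $(\hat p,\sigma)$. Set $D_1=\emptyset$.
2. For $i=1,\dots,n$:
   - Among all $a\in S\setminus D_i$ and all $y\in\mathcal X$ supported on $\bigcup_{u\in D_i}E(u)$, find a pair $(a_i,y^i)$ that maximizes $R^{\hat p}(y,D_i,a)$ within a factor of 2.
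   - Set $D_{i+1}=D_i\cup\{a_i\}$.
3. **Return** $y^1,\dots,y^n$.

**Algorithm 2: Learning with $r$ Deployments**

1. Replace $r$ by $\min(r,\lceil1/\gamma\rceil)$. Let $\hat p^0$ be uniform and let $\sigma^0\equiv1$.
2. For $j=1,\dots,r$:
   - Run Algorithm 1 on $(\hat p^{j-1},\sigma^{j-1})$.
   - Use each returned coverage for $\lfloor N/(rn)\rfloor$ attacks.
   - Compute $(\hat p^j,\sigma^j)$ from the data of this deployment.
3. **Return** $x(\hat p^r)$.

The first line does not change $\rho_r$, since $\beta_{\lceil1/\gamma\rceil}>1/2$. In the first deployment every visit is flagged, so one may take every $y^i=0$.

### 6.3 Minimax Guarantees

**Theorem 6.1.** *For every instance, proper model, $r\ge1$ and $N\ge2$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Reg}\le C_\omega\ln N\left(\frac{m^{10}L}{N}\right)^{\rho_r}.$$

The bound makes no assumption on the budget, the smallest transition probability, or the length of the walks.

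**Theorem 6.2.** *For every $r\ge1$ and $N\ge2$, there is an acyclic instance with $m\le C_\omega\ln^{10}N$ and $b\le C_\omega\ln^2N$ on which every learner with $r$ deployments has*

$$\mathbb E\,\mathrm{Reg}\ge\frac{c_\omega\,N^{-\rho_r}}{\ln^3N}$$

*against some local SUQR attacker. This holds even if the learner may ignore the budget while collecting data and observes complete walks with capture switched off.*

Together, these theorems show that a guarantee $\mathrm{poly}(m,\log N)\,N^{-\rho}$ is achievable **if and only if** $\rho\le\rho_r$. The number of deployments necessary and sufficient for the exponent $1/2$ is

$$\left\lceil\frac{\ln2}{-\ln(1-e^{-\omega})}\right\rceil .$$

Historical data suffice exactly when $\omega\le\ln2$. For larger $\omega$, no training loss improves on the exponent $e^{-\omega}$, which well-specified two-stage learning already attains. Adaptive data collection does improve it.

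Smuggling records often contain only seizures. On acyclic networks this does not change the exponent.

**Theorem 6.3.** *Suppose the network is acyclic, the learner observes only the edge on which each capture occurs, and she may use budget $b+1$ while collecting data. Then the bound of Theorem 6.1 is achievable with $m^{12}$ in place of $m^{10}$.*

## 7 CONCLUSIONS

One number, $e^{-\omega}$, determines how far a defense can displace a local SUQR attacker, how prediction error becomes regret, and how much each further deployment helps. Game-focused training protects against misspecification, while repeated deployment improves the rate.

The rates are worst-case, and the slow ones use a budget that grows polylogarithmically with $N$. Theorem 5.1(b) shows that some growth is needed. We have not optimized the power of $m$. Attackers with a future-risk term and efficient implementations of Algorithm 1 remain open.

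# SUPPLEMENTARY MATERIAL

## 8 LOCAL ERRORS AND PATH ERRORS

Let $c_u$ be the number of visits to $u$ in an attack. For $\mu\in[0,\infty)^S$, define

$$U_x(\mu)=\mathbb E_x\min\Big(1,\sum_{u\in S}c_u\mu_u\Big),\qquad U(\mu)=\sup_{x\in\mathcal X}U_x(\mu),$$

with expectations under the true model. Suppose each visit to $u$ is *marked* independently with probability $1-e^{-\mu_u}$. Given the walk, some visit is marked with probability $1-\exp(-\sum_u c_u\mu_u)$. Hence

$$P_x(\text{mark})\le U_x(\mu)\le2P_x(\text{mark}).\tag{4}$$

**Lemma 8.1.** *Let $P,P'$ be the path laws of two finite Markov chains with the same starting distribution and one-step laws $k_u,k'_u$. Suppose the first chain terminates almost surely. Let $h_t=H^2(k_{u_t},k'_{u_t})$, where $u_t$ is the state before step $t$, and let $A=\sum_th_t$. Then*

$$\mathbb E_P\min(1,A)\le10H^2(P,P'),\tag{5}$$

$$\mathrm{TV}(P,P')\le60\int_0^1\mathbb E_P\min(1,A/s^2)\,ds\le120\,\mathbb E_P\min(1,\sqrt A).\tag{6}$$

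*Proof.* Work under $P$. Let $1+\xi_t$ be the square root of the likelihood ratio $k'/k$ of step $t$. Given the past, $\mathbb E\xi_t=-h_t$ and $\mathbb E\xi_t^2\le2h_t$. Let $Y=\prod_t(1+\xi_t)$ and $H^2=H^2(P,P')$. Then

$$\mathbb EY=1-H^2,\qquad\mathbb E(1-Y)^2\le2H^2,\qquad\mathrm{TV}=\mathbb E(1-Y^2)_+\le2\,\mathbb E(1-Y)_+.$$

Since $(1-h)e^h\le1$, the partial products of $(1+\xi_t)e^{h_t}$ form a nonnegative supermartingale. Thus $\mathbb E[Ye^A]\le1$, and $\mathbb E[YA]\le\mathbb E[Y(e^A-1)]\le H^2$. Distinguishing $Y\ge1/2$ from $Y<1/2$ gives $\min(1,A)\le2YA+4(1-Y)^2$. This proves (5).

Let $X=\sum_t(\xi_t+h_t)$ and $Q=\sum_t\xi_t^2$. If every $\xi_t\ge-1/2$, then $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$, so $Y\ge1+X-A-Q$. Otherwise $4Q\ge1$. In both cases,

$$(1-Y)_+\le|X|+A+4Q.$$

Fix $s\in(0,1]$. Let $X^s,Q^s$ be the same sums restricted to steps $t$ with $h_1+\dots+h_t\le s^2$. This condition is determined before step $t$, so $\mathbb E(X^s)^2$ and $\mathbb EQ^s$ are both at most $2\,\mathbb E\min(A,s^2)$. If $A\le s^2$, $|X^s|\le s$ and $Q^s\le s$, then $(1-Y)_+\le6s$. Markov's inequality gives

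$$P\big((1-Y)_+>6s\big)\le5\,\mathbb E\min(1,A/s^2).$$

Integrating over $s$ proves the first inequality in (6). The second follows from $\int_0^1\min(1,A/s^2)\,ds\le2\min(1,\sqrt A)$. ∎

**Lemma 8.2.** *Reweighting two distributions by the same weights in $[\gamma,1]$ and renormalizing increases $H^2$ by a factor of at most $1/\gamma$. In particular, the one-step laws of $P_x^p$ and $P_x^{p'}$ at $u$ have $H^2\le H^2(p_u,p'_u)/\gamma$.*

*Proof.* Let $a,a'$ be the entrywise square roots of the reweighted vectors. Then $\|a\|\|a'\|\ge\gamma$, and $\|a-a'\|^2$ is at most twice the original $H^2$. The claim follows from

$$\|a-a'\|^2=(\|a\|-\|a'\|)^2+\|a\|\|a'\|\,\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|^2 .$$

The capture coin has the same conditional law in both models, so it does not affect $H^2$. ∎

## 9 THE EMPIRICAL CHAIN

For coverages $y^1,\dots,y^I$, define

$$U^{\rm obs}(\mu)=\sum_{i=1}^I\ \sum_{u\text{ clear for }y^i}\mathbb E_{y^i}\min(1,c_u\mu_u).$$

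The expectation is over a fresh attack, even when $\mu$ depends on data. For $K\ge1$ we have $U^{\rm obs}(K\mu)\le K\,U^{\rm obs}(\mu)$.

**Lemma 9.1.** *Suppose each of $I\le m$ fixed coverages is used for $N_0$ attacks, with $IN_0\le N$. Then the estimate of Section 6.1 is valid with probability at least $1-1/N$, and*

$$\mathbb E\,U^{\rm obs}(\sigma)\le\frac{2ImL}{N_0+1}.$$

*Proof.* The counts $n_u$ are unbounded, so we first confine them to a few scales. Under $y^i$, conditional on being positive, $c_u$ is geometric with some finite mean $\bar c_{u,i}$. Each of its values has probability at most $1/\bar c_{u,i}$. Together with Markov's inequality, this shows that it falls outside $[\bar c_{u,i}/\Gamma,\ \Gamma\bar c_{u,i}]$ with probability at most $2/\Gamma$.

Take $\Gamma=4mN^2$ and a union bound over nodes and attacks. With probability at least $1-1/(2N)$, every positive $n_u$ lies in $[\bar c_{u,i}/\Gamma,\ N\Gamma\bar c_{u,i}]$ for some $i$. For each $u$, these deterministic intervals meet at most $m(\log_2(N\Gamma^2)+2)\le7m^2N$ dyadic blocks $[j_0,2j_0)$.

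The recorded moves out of $u$ can be read from an i.i.d. sequence with law $p_u$, drawn in advance. Fix $e\in E(u)$ and one block. By Fact 2.2 with $z=L/(2j_0)$, except with probability $2e^{-L/2}$, the frequency $\hat a_j$ of $e$ among the first $j$ entries satisfies $(\sqrt{\hat a_j}-\sqrt{p_e})^2\le L/j$ for all $j$ in the block. Summed over edges and blocks, the failure probability is at most $14m^3Ne^{-L/2}\le1/(2N)$.

Outside both failure events, $H^2(p_u,\hat p_u)\le|E(u)|L/(2n_u)\le\sigma_u$ whenever $n_u\ge1$. If $n_u=0$, then $\sigma_u\ge1$. This proves validity.

For the expectation, fix $i$ and a node $u$ clear for $y^i$. Let $c$ count the visits to $u$ in a fresh attack, and let $c'\le n_u$ count those in the $N_0$ attacks observed under $y^i$. Distinguishing $c\le c'$ from $c>c'$, and setting $0/0=0$, we have

$$\min(1,c\,\sigma_u)\le2|E(u)|L\,\frac c{c+c'}.$$

By exchangeability of the $N_0+1$ attacks, the last fraction has mean at most $1/(N_0+1)$. Sum over $u$ and $i$. ∎

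## 10 TWO HARD NETWORKS

All targets in this section have loss 1.

### 10.1 The Lock

Given $N$ and $r$, set

$$\Lambda=\ln(4N)+3,\qquad\delta=\frac{\gamma^2}\Lambda,\qquad d_j=\Big\lceil\frac{\Lambda\beta_j}{\gamma\delta}\Big\rceil\quad(0\le j\le r),$$

$$k=d_r,\qquad b=k+1,\qquad M=\lceil4(1+\omega)\rceil k^2.$$

Then $d_0=0$, $\delta\le1/5$ and $\Lambda/\delta\le k\le\Lambda/(\gamma\delta)+1$. It follows that

$$\delta^2k\le2\gamma,\qquad\omega\le k,\qquad\delta\ge\frac1M,\qquad\frac{(1+\omega)b}{M-1}\le\frac1k,\qquad\frac{2b}M\le\frac14.\tag{7}$$

The network has *hubs* $v_1,\dots,v_{k+1}$, and the attacker starts at $v_1$. For $i\le k$, hub $v_i$ has edges to $M$ *gates*. Each of these gates has an edge to $v_{i+1}$ and edges to $M$ targets of its own. The last hub has edges to $M$ targets. Thus $m=O(kM^2)\le C_\omega\ln^{10}N$ and $b\le C_\omega\ln^2N$.

A vector $J\in\{1,\dots,M\}^{k+1}$ selects one *hidden edge* at each hub and defines a model:

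- At $v_i$ with $i\le k$, the hidden edge has probability $\delta$, and the other edges share $1-\delta$ equally.
- From the gate on the hidden edge, the attacker goes to a uniformly random target of that gate. From every other gate, he goes to $v_{i+1}$.
- At $v_{k+1}$, the hidden edge has probability 1.

Covering the $k+1$ hidden edges gives loss zero, so regret equals loss.

**Lemma 10.1.** *If $x\in\mathcal X$ puts coverage at most $1/2$ on the last hidden edge, then $f(x,p)\ge c_\omega N^{-\beta_r}/\ln^3N$.*

*Proof.* Let $v_{i^*}$ be the first hub whose hidden edge has coverage at most $1-1/k$. It exists by hypothesis.

Consider $i<i^*$. For a gate off the hidden edge, let $a,a'$ be the coverages of its incoming edge and of its edge to $v_{i+1}$. We have

$$e^{-\omega a}(1-a)(1-a')\ge1-(1+\omega)(a+a').\tag{8}$$

By (7), the average of (8) over these $M-1$ gates is at least $1-1/k$. Also $Z_{v_i}(x)\le1-\delta+\delta\gamma e^{\omega/k}$. So the attacker gets from $v_i$ to $v_{i+1}$ uncaught with probability at least

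$$\Big(1-\frac1k\Big)\exp\Big(-\frac{\gamma\delta e^{\omega/k}}{1-\delta}\Big).$$

Now $e^{\omega/k}/(1-\delta)\le1+2\delta+4\omega/k$, and $\gamma\delta k(2\delta+4\omega/k)\le5$ by (7). Hence he reaches $v_{i^*}$ with probability at least $\frac14e^{-5}e^{-\gamma\delta k}$.

There he chooses the hidden edge with probability at least $\gamma\delta$ and survives it with probability at least $1/k$. If $i^*\le k$, he then survives the step to a target with probability at least $1-(1+\omega)b/M\ge1/2$. Therefore

$$f(x,p)\ge\frac{\gamma\delta}{8e^5k}\,e^{-\gamma\delta k}.$$

Finally, $\gamma\delta k\le\Lambda\beta_r+1$ and $\delta/k\ge c_\omega/\ln^3N$. ∎

### 10.2 The Fork

Let $M'=\lceil2(1+\omega)\rceil$, $b=1$ and $0<\Delta\le1/4$. The source has edges to $2M'$ gates. Half of them have a single edge to a node $u_+$, and the other half have a single edge to $u_-$. Each of $u_\pm$ has a single edge to a target. In model $p^\pm$, each gate leading to $u_\pm$ has probability $(\frac12+\Delta)/M'$, and each other gate has probability $(\frac12-\Delta)/M'$.

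Let $x_\pm$ be the coverages of the two final edges, and let $t\le1-x_+-x_-$ be the total coverage elsewhere. Using $Z\le1$ and (8),

$$f(x,p^\pm)\ge1-\frac{x_++x_-}2\mp\Delta(x_+-x_-)-\frac{(1+\omega)t}{M'}\ge\frac12\mp\Delta(x_+-x_-).\tag{9}$$

Thus the unique optimum against $p^\pm$ is $x_\pm=1$, with loss $\frac12-\Delta$.

## 11 PROOF OF THEOREM 3.1

Let $\alpha=1/(1-\gamma)$ and $\phi_e=\gamma^{x_e}$. Convexity gives $\gamma^{1-x_e}\le1-(1-x_e)(1-\gamma)$. Multiplying by $\phi_e$ and rearranging yields the second inequality in

$$\big((1-x_e)\phi_e\big)^\alpha\le(1-x_e)\phi_e\le\frac{\phi_e-\gamma}{1-\gamma}=1-\alpha(1-\phi_e).$$

Average with respect to $p_u$ and apply Bernoulli's inequality:

$$\sum_{e\in E(u)}p_e\big((1-x_e)\phi_e\big)^\alpha\le1-\alpha(1-Z_u)\le Z_u^\alpha.\tag{10}$$

Along the undefended walk, let $Y_t$ be the product of the factors $(1-x_e)\phi_e/Z_u$ over the first $t$ moves, held constant after a target is reached. By (10), $Y_t^\alpha$ is a nonnegative supermartingale. Let $\tau$ be the first time the walk so far belongs to $\mathcal A$. Hölder's inequality and optional stopping give

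$$P_x(\mathcal A)=\mathbb E_0[Y_\tau;\tau<\infty]\le\mathbb E_0[Y_\tau^\alpha;\tau<\infty]^{1-\gamma}\,P_0(\tau<\infty)^\gamma\le P_0(\mathcal A)^\gamma.\qquad∎$$

## 12 PROOF OF THEOREM 5.1

Losses lie in $[0,1]$, so it suffices to bound $\mathrm{TV}(P_x^p,P_x^{p'})$.

**(a)** Let $h_u=H^2(p_u,p'_u)$ and $A=\sum_uc_uh_u$. By (6) and Lemma 8.2,

$$\mathrm{TV}(P_x^p,P_x^{p'})\le\frac{120}{\sqrt\gamma}\int_0^1P_x(A>s^2)\,ds.$$

The event $A>s^2$ occurs exactly when the sum of $h$ along some uncaught initial segment exceeds $s^2$. Theorem 3.1 and Markov's inequality therefore give

$$\sup_x\mathrm{TV}(P_x^p,P_x^{p'})\le\frac{120}{\sqrt\gamma}\int_0^1\min\big(1,U_0(h)/s^2\big)^\gamma\,ds.\tag{11}$$

By (5), $\mathbb E\,U_0(h)\le10\kappa$. The right side of (11) is increasing and concave in $U_0(h)$, so in expectation we may replace $U_0(h)$ by $10\kappa$.

We may assume $\kappa\le1$. The range $s\le\sqrt\kappa$ contributes at most $\sqrt\kappa$ to the integral. For $\sqrt\kappa\le s\le1$ we have $\kappa^\gamma s^{1-2\gamma}\le\kappa^{\rho_1}$, by checking the endpoints. So that range contributes at most $5\kappa^{\rho_1}\ln(1/\kappa)$.

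**(b)** Now let $h_u$ be the squared Hellinger distance between the two one-step laws at $u$ under $x^0$. Passing from $x^0$ to $x$ reweights by factors in $[\gamma,1/\gamma]$, or equivalently in $[\gamma^2,1]$. By Lemma 8.2 with $\gamma^2$ in place of $\gamma$, the distance under $x$ is at most $h_u/\gamma^2$.

Mark visits using $\mu=h$ and absorb the walk at its first mark. With capture switched off, the chains under $x$ and $x^0$ satisfy Fact 2.1 with $K_u=\exp(\omega\sum_{e\in E(u)}(x_e+x^0_e))$. By (4) and (5),

$$U_x(h)\le2\bar P_x(\text{mark})\le2e^{4\omega b}\bar P_{x^0}(\text{mark})\le20e^{4\omega b}\kappa.$$

Then (6) and Jensen's inequality give $\mathrm{TV}\le120\sqrt{U_x(h)}/\gamma\le Ce^{\omega(2b+1)}\sqrt\kappa$. ∎

## 13 PROOF OF THEOREM 5.2

**(a)** Apply Lemma 9.1 with the single coverage $0$ and $N_0=N$. With $h_u=H^2(p_u,\hat p_u)$,

$$\mathbb E\,U_0(h)\le1/N+\mathbb E\,U^{\rm obs}(\sigma)\le3mL/N.$$

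By (11) and the calculation after it, $\mathbb E\sup_x|f(x,p)-f(x,\hat p)|\le C\psi(mL/N)$. The selected decision is worse than the best one in the class by at most twice this supremum.

**(b)** The upper bound follows from (2) and Theorem 5.1(a).

For the lower bound, first let $\gamma\le1/2$. Take the lock with $r=1$ and large $N$, and fix $J_1,\dots,J_k$. Let $p'$ be the model with these hidden edges and the uniform distribution at the last hub. Since $2b<M$, we can choose $J_{k+1}$ so that $x(p')$ covers the last hidden edge by at most $1/2$. Let $p$ be the resulting true model. Then

$$\mathrm{KL}(P_0^p\Vert P_0^{p'})=(1-\delta)^k\ln M\le\frac{\ln M}N=:\kappa,$$

and Lemma 10.1 gives $\mathrm{Reg}(x(p'))\ge c_\omega\kappa^\gamma/\ln^4(1/\kappa)$.

Let $p''$ agree with $p$, except that $\delta$ is replaced by $1/2$ at the first hub. Its divergence from $p$ stays bounded away from zero, so for large $N$ the two-stage learner prefers $p'$. The models $p''$ and $p$ have the same support, hence the same zero-loss coverages. So $x(p'')$ has zero regret.

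If $\gamma>1/2$, take the fork with true model $p^+$ and small $\Delta$. Let the class consist of $p^-$ and of the version of $p^+$ with bias $1/4$. The divergence to $p^-$ is $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2=:\kappa$, so $p^-$ is selected when $\Delta$ is small. Its decision has regret $2\Delta=\sqrt\kappa/2$, while the other model's decision is optimal. ∎

## 14 PROOF OF THEOREM 6.1

In Sections 14.1–14.3 we fix a valid pair $(\hat p,\sigma)$, with $\lambda$ as in (3). We let $y^1,\dots,y^n$ be the output of Algorithm 1 and define $U^{\rm obs}$ from these coverages.

### 14.1 Accuracy Before the First Flag

**Lemma 14.1.** *For all $y,D,a$, the probabilities $R^p(y,D,a)$ and $R^{\hat p}(y,D,a)$ are within a factor $e^4$ of each other. Under $p$ and any coverage, each visit to $u$ is flagged with conditional probability at most $2\lambda_u$.*

*Proof.* Consider the chain with transient states $D$, whose absorbing states are the other nodes, "flagged" and "caught". A flag takes precedence over capture. Both versions of this chain are absorbing because $\lambda_u>0$. If $\lambda_u\ge1$, both go from $u$ to "flagged" with probability 1.

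Suppose $\lambda_u<1$. Validity gives $\|\sqrt{p_u}-\sqrt{\hat p_u}\|_2\le\sqrt{2\sigma_u}$. For a trusted edge $e$ and for the normalizers, it follows that

$$|\sqrt{p_e}-\sqrt{\hat p_e}|\le\frac{\sqrt{\hat p_e}}{4m},\qquad\Big|\sqrt{Z_u}-\sqrt{\hat Z_u}\Big|\le\sqrt{2\sigma_u}\le\frac{\sqrt\gamma}{4m}\le\frac{\sqrt{\hat Z_u}}{4m}.$$

So the two probabilities of choosing $e$ are within a factor $\big(\frac{4m+1}{4m-1}\big)^2\le e^{2/m}$. The same then holds for every transition to a node or to "caught".

An untrusted edge has $p_e,\hat p_e\le64m^2\sigma_u$. In either model, an untrusted edge is therefore chosen with total probability at most $64m^3\sigma_u/\gamma=\lambda_u/m$. Both flag probabilities lie in $[\lambda_u,(1+1/m)\lambda_u]$. Apply Fact 2.1 with $K_u=e^{2/m}$. ∎

### 14.2 The Greedy Order

Fix $\mu\in[0,\infty)^S$ and mark visits as in Section 8, independently of the flags. Let $g(v)$ be the probability that the undefended walk started at $v$ is marked, with $g=0$ on targets. For $v\in S$, let

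$$R_v=\sup_{x\in\mathcal X}P_x(v\text{ is visited with no earlier flagged visit}).$$

The next lemma holds for every $\mu$, although Algorithm 1 knows neither $\mu$ nor $g$.

**Lemma 14.2.** *For every $v\in S$, $R_v\,g(v)\le2e^8m^2\,U^{\rm obs}(\mu)$.*

*Proof.* Assume $g(v)>0$, and divide $[0,g(v)]$ into $m$ equal intervals. There are fewer than $m$ other nodes in $S$, so the interior of some interval contains no value of $g$. Let $\theta$ be its left endpoint and let $W=\{u:g(u)>\theta\}\subseteq S$. Then $v\in W$, and $g\ge\theta+g(v)/m$ on $W$.

Start the undefended walk at any $a\in W$. By the strong Markov property, $g(a)$ is at most $\theta$ plus the probability of a mark before the walk leaves $W$. That probability is therefore at least $g(v)/m$.

Let $a_i$ be the first node of $W$ in the order produced by Algorithm 1. Then $D_i\cap W=\emptyset$, so every node of $W$ is clear for $y^i$. Under $y^i$, the attacker moves inside $W$ exactly as if undefended. The probability of a mark at a clear node is at most $U^{\rm obs}(\mu)$, so

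$$U^{\rm obs}(\mu)\ge P_{y^i}(a_i\text{ is visited})\cdot g(v)/m.\tag{12}$$

Since $v\notin D_i$, any walk counted in $R_v$ has a first node $a\in S$ outside $D_i$, which it reaches with no earlier flag. Removing coverage from the edges out of $S\setminus D_i$ preserves feasibility and does not change $R^p(\cdot,D_i,a)$. By Lemma 14.1 and the choice of $(a_i,y^i)$,

$$R_v\le m\sup_{a,y}R^p(y,D_i,a)\le2e^8m\,R^p(y^i,D_i,a_i)\le2e^8m\,P_{y^i}(a_i\text{ is visited}).$$

Combine this with (12). ∎

### 14.3 Progress in One Deployment

**Lemma 14.3.** *Let $B=4e^8m^3/\gamma^2$. For every $\mu\in[0,\infty)^S$,*

$$U(\mu)\le B\,U^{\rm obs}(\mu)+6\,U(\lambda)^{1-\gamma}\big(B\,U^{\rm obs}(\mu)\big)^\gamma.$$

*Proof.* Fix $x\in\mathcal X$. Let $P_{x,v}$ denote the law of an attack started at $v\in S$, and let $e^+$ be the head of an edge $e\in E(v)$. We first establish

$$P_{x,v}(\text{mark})\le g(v)^\gamma,\tag{13}$$

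$$P_{x,v}(\text{some visit to }v\text{ is marked})\le g(v)/\gamma,\tag{14}$$

$$P_{x,v}(e\text{ is ever chosen})\,g(e^+)\le g(v)/\gamma^2.\tag{15}$$

For (13), the probability of a mark equals the probability that $\sum_uc_u\mu_u$ exceeds an independent standard exponential variable. Condition on that variable, apply Theorem 3.1, and use Jensen's inequality.

For (14), let $\nu_x$ be the probability of returning to $v$ uncaught. Theorem 3.1 and concavity give $1-\nu_x\ge1-\nu_0^\gamma\ge\gamma(1-\nu_0)>0$. With $a=1-e^{-\mu_v}$, the probability in (14) equals $a/(a+(1-a)(1-\nu_x))$. This is at most $1/\gamma$ times its value at $x=0$, and that value is at most $g(v)$.

For (15), let $\nu'_x$ be the probability of returning to $v$ uncaught after a first edge other than $e$. As before, $1-\nu'_x\ge\gamma(1-\nu'_0)$. Since $q_e(x)\le p_e/\gamma$,

$$P_{x,v}(e\text{ is ever chosen})=\frac{q_e(x)}{1-\nu'_x}\le\gamma^{-2}P_{0,v}(e\text{ is ever chosen}).$$

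The strong Markov property gives $P_{0,v}(e\text{ is ever chosen})\,g(e^+)\le g(v)$, which proves (15).

Now run an attack under $x$, recording flags and marks without stopping at them. Call a mark *early* if no earlier visit is flagged, and *late* otherwise. By the strong Markov property at the first visit to each $v$, together with (14) and Lemma 14.2,

$$P_x(\text{early mark})\le\sum_{v\in S}R_v\,g(v)/\gamma\le\tfrac12B\,U^{\rm obs}(\mu).$$

For $e\in E(v)$, let $F_e$ be the probability that the first flagged visit is at $v$ and that $e$ is chosen at that visit. Then $F_e\le R_v\,P_{x,v}(e\text{ is ever chosen})$. By (15) and Lemma 14.2,

$$\sum_eF_e\,g(e^+)\le B\,U^{\rm obs}(\mu).$$

Next, $\sum_eF_e$ is the probability of a flag. Consider the visits at which the running sum of $\lambda$, including the current visit, is at most 1. By Lemma 14.1, the expected number of flags at these visits is at most $2U_x(\lambda)$. Any other visit requires $\sum_uc_u\lambda_u>1$, which has probability at most $U_x(\lambda)$. Hence $\sum_eF_e\le3U(\lambda)$.

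After the first flagged visit, an attacker who survives the chosen edge $e$ starts afresh from $e^+$. By (13) and Hölder's inequality,

$$P_x(\text{late mark})\le\sum_eF_e\,g(e^+)^\gamma\le\big(3U(\lambda)\big)^{1-\gamma}\big(B\,U^{\rm obs}(\mu)\big)^\gamma.$$

Add the early and late bounds, apply (4), and take the supremum over $x$. ∎

### 14.4 Solving the Recursion

Let $r\le\lceil1/\gamma\rceil$ be the number of deployments actually used. Let $\lambda^j$ correspond to $\sigma^j$ through (3), and let $U_j^{\rm obs}$ correspond to the coverages of deployment $j$. Put $\bar U_j=\mathbb E\,U(\lambda^j)$, so that $\bar U_0\le1$.

Apply Lemma 9.1 conditionally on the earlier deployments, with $I=n$ and $N_0+1\ge N/(rn)$. For $0<s\le1$,

$$\mathbb E\big[B\,U_j^{\rm obs}(\lambda^j/s^2)\big]\le\frac{z_0}{s^2},\qquad z_0:=B\cdot\frac{64m^4}\gamma\cdot\frac{2rm^3L}N\ge\frac1N.$$

Set $z=8^{1/\gamma}z_0\le C_\omega m^{10}L/N$. If $z\ge1$ the theorem is trivial, so assume $z<1$.

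The input to deployment $j$ is valid except with probability $1/N$. When it is valid, Lemma 14.3 holds for all $\mu$ at once, including the random vector $\lambda^j/s^2$. Taking expectations and using Hölder's inequality,

$$\mathbb E\,U(\lambda^j/s^2)\le\frac1N+\frac{z_0}{s^2}+6\,\bar U_{j-1}^{1-\gamma}\Big(\frac{z_0}{s^2}\Big)^\gamma\le\frac z{4s^2}+\frac34\,\bar U_{j-1}^{1-\gamma}\Big(\frac z{s^2}\Big)^\gamma.\tag{16}$$

We have $\beta_0=0$ and $\beta_j=\gamma+(1-\gamma)\beta_{j-1}$. So (16) with $s=1$ gives $\bar U_j\le z^{\beta_j}$ by induction. Substituting back into (16),

$$\mathbb E\,U(\lambda^r/s^2)\le\min\big(1,\ z/s^2+z^{\beta_r}s^{-2\gamma}\big).$$

When the final estimate is valid, Lemma 8.2 bounds the one-step squared Hellinger error at $u$, under any coverage, by $\sigma^r_u/\gamma\le\lambda^r_u$. By (6),

$$\mathbb E\sup_{x\in\mathcal X}|f(x,p)-f(x,\hat p^r)|\le\frac1N+60\Big(\sqrt z+\int_{\sqrt z}^1\big(z/s^2+z^{\beta_r}s^{-2\gamma}\big)\,ds\Big).$$

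On the range of integration, $z^{\beta_r}s^{1-2\gamma}\le\max(z^{\beta_r},z^{\beta_r+1/2-\gamma})\le z^{\rho_r}$, because $\beta_r\ge\gamma$. The right side is therefore at most

$$1/N+60\big(2+\tfrac12\ln(1/z)\big)z^{\rho_r}.$$

Since $z\ge1/N$, inequality (2) completes the proof. ∎

## 15 PROOF OF THEOREM 6.2

We let the learner use arbitrary coverages during data collection and observe complete walks. She can simulate captures herself, so this only strengthens her. We use the lock when $\beta_r\le1/2$ and the fork otherwise.

### 15.1 The Exponent $\beta_r$

Draw $J$ uniformly at random. Under any coverage, the hidden edge at a hub $v_i$ with $i\le k$ is chosen with probability at least $\gamma\delta$.

A stronger bound holds on average when the coverage does not depend on $J_i$. Let $\phi_1,\dots,\phi_M\in[\gamma,1]$ be the factors $\exp(-\omega x_e)$ at that hub, and let $\bar\phi$ be their mean. Since $(1-\delta)/(M-1)\le1/M$ by (7), the normalizer is at most $\delta+\bar\phi$. Averaged over $J_i$, the hidden edge is chosen with probability at least

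$$\frac{\delta\bar\phi}{\delta+\bar\phi}\ge\delta\Big(1-\frac\delta\gamma\Big).\tag{17}$$

Consider a modified experiment that aborts, with output $0$, as soon as an attack in some deployment $j$ reaches $v_{d_j+1}$. The law of its history through deployment $j$ depends on $J$ only through $J_1,\dots,J_{d_j}$.

Condition on its history through deployment $j-1$, on the learner's randomness, and on $J_1,\dots,J_{d_{j-1}}$. The coverages of deployment $j$ are then fixed, and the remaining coordinates of $J$ are independent and uniform. An attack reaches $v_{d_j+1}$ only by avoiding the first $d_j$ hidden edges. By (17), this has probability at most $e^{-\chi}$, where

$$\begin{aligned}\chi&=\gamma\delta d_{j-1}+\delta(1-\delta/\gamma)(d_j-d_{j-1})\\&\ge\delta d_j-(1-\gamma)\delta d_{j-1}-\delta^2k/\gamma\\&\ge\frac\Lambda\gamma\big(\beta_j-(1-\gamma)\beta_{j-1}\big)-\delta-2\ \ge\ \Lambda-3=\ln(4N).\end{aligned}$$

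There are at most $N$ attacks, so the modified experiment aborts with probability at most $1/4$.

Its output is independent of $J_{k+1}$, because $d_r=k$. A feasible output covers at most $2b$ edges by more than $1/2$. So it covers the last hidden edge by more than $1/2$ with probability at most $2b/M\le1/4$.

The real and modified experiments coincide unless an abort occurs. Hence the real output satisfies the hypothesis of Lemma 10.1 with probability at least $1/2$. For some $J$, the expected regret is at least $c_\omega N^{-\beta_r}/\ln^3N$.

It remains to realize these models by node attractiveness. Give each hub $\Phi=0$, and give each gate the logarithm of its probability. Give $\Phi=K$ to the targets that the model can reach and $\Phi=-K$ to the others. As $K\to\infty$, the transition probabilities (1) converge uniformly in $x$ to those of the lock. The network is acyclic and $N$ is fixed, so the learner's expected regret converges too. A sufficiently large finite $K$ loses at most a factor of 2.

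### 15.2 The Exponent $1/2$

Take the fork with $\Delta=\sqrt{\gamma/(8N)}$. Both $p^+$ and $p^-$ are local SUQR models. They differ only at the source, where their squared Hellinger distance is $1-\sqrt{1-4\Delta^2}\le4\Delta^2$.

By Lemma 8.2, under any coverage the two laws of one attack have affinity $1-H^2\ge1-1/(2N)$. Fix the learner's randomness. By backward induction over the attacks, the two laws $Q^+,Q^-$ of the whole history have affinity at least $(1-1/(2N))^N\ge1/2$. By Cauchy–Schwarz,

$$\sum\min(Q^+,Q^-)\ge\tfrac12\Big(\sum\sqrt{Q^+Q^-}\Big)^2\ge\tfrac18.$$

By (9), every output has regret at least $\Delta$ against one of the two models. The average of the two expected regrets is therefore at least $\Delta/16=c_\omega N^{-1/2}$. ∎

## 16 PROOF OF THEOREM 6.3

We change only how a deployment collects data. For each $i$ and each $u$ clear for $y^i$, run $N_0=\lfloor N/(rn^2)\rfloor$ attacks under $y^i$ with additional coverage $1/m$ on every edge of $E(u)$. This uses budget at most $b+1$. Record the captures on $E(u)$ in these attacks, and define $n_u$, $\hat p_u$ and $\sigma_u$ from them as in Section 6.1.

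Uniform coverage on $E(u)$ cancels in (1), so the recorded edges are i.i.d. with law $p_u$. Since $n_u\le N$, Fact 2.2 and a union bound give validity except with probability $2mNe^{-L}\le1/N$.

Let $a=P_{y^i}(u\text{ is visited})$. The network is acyclic, so $c_u\le1$ and the additional coverage does not change $a$. Hence $n_u$ is at least a binomial variable $X$ with parameters $N_0$ and $a/m$. For $a>0$ we have $\mathbb E[1/(1+X)]\le m/(a(N_0+1))$. The term of $U^{\rm obs}(\sigma)$ indexed by $(i,u)$ is at most $a\sigma_u$, so its mean is at most $|E(u)|Lm/(N_0+1)$. Summing over $i$ and $u$,

$$\mathbb E\,U^{\rm obs}(\sigma)\le\frac{nm^2L}{N_0+1}\le\frac{rm^5L}N.$$

These two conclusions replace Lemma 9.1. Section 14 then applies unchanged, with $z_0$ multiplied by $m^2$. ∎
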